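# Global Bellman Residual Minimization with Optimal Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate bilinear program of Petrik and Zilberstein selects the representable value function with the smallest Bellman residual. Its guarantee applies to an exact optimum, which is NP-hard to compute. We show how to obtain this guarantee up to any factor $\alpha>1$, and we determine the cost of doing so. With $d\ge3$ features and horizon $H=1/(1-\gamma)\ge\max\{2,\alpha\}$, the number of Bellman residual queries that is necessary and sufficient is
$$\Big(\frac{\alpha}{\alpha-1}\Big)^{d-1}\Big(\frac H\alpha\Big)^{(d-2)/2},$$
up to a factor depending only on $d$ and a polynomial in the numerical precision. The bound involves neither the number of states nor the number of actions, and the lower bound is unconditional. For fixed $d$ and $\alpha$, the hard instances have $O(\log H)$ actions. This is nearly the fewest possible: with $(\log H)^{1-\eta}$ actions a deterministic algorithm needs only $H^{o(1)}$ queries.

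## 1. Motivation

Large Markov decision processes (MDPs) are often solved by acting greedily on a linear combination of a few features. The Bellman residual of that combination bounds the loss of the resulting policy, so it is natural to make the residual as small as the features allow. This problem is not convex, and existing methods deal with that in three ways.

*Convex surrogates*, such as approximate linear programming (de Farias and Van Roy, 2003), optimize a different objective. They are tractable, but they need not come close to the smallest residual.

*Local methods* work on a norm of the residual directly. Examples are difference-of-convex programming (Piot et al., 2014) and generalized gradient descent (Lee and Yang, 2026). Their convergence guarantees concern stationary points.

*Global methods* were introduced by Petrik and Zilberstein (2010, 2011). Their main theorem (2010, Section 4.1) states that an optimum of the robust approximate bilinear program (ABP) has residual at most $2\rho$ and policy loss at most $2\rho/(1-\gamma)$. Here $\rho$ is the smallest $L_\infty$ residual of a representable function. They also prove that the minimization is NP-hard. Their iterative algorithm converges, but it has no approximation ratio.

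We extend this theorem from exact optima to the output of algorithms with bounded, and essentially optimal, cost. For every accuracy $\alpha$, Theorem 4 attains the ABP guarantee within the factor $\alpha$, using a number of queries that does not depend on the size of the MDP. Theorem 10 shows that its exponents in both the horizon and the accuracy are optimal for every $d\ge3$. Theorem 7 reduces the dependence on the horizon to polylogarithmic when the number of actions is bounded. We are not aware of earlier matching bounds for this problem.

Section 2 defines the model, and Section 3 gives two preliminary lemmas. Section 4 presents the algorithms and Section 5 the lower bounds. Section 6 discusses related work and the sources of our techniques. Two technical proofs are in the appendix.

## 2. Framework and Notation

An MDP has finite sets of states $\mathcal S$ and actions $\mathcal A$, transitions $P$, rewards $r$, and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$ and $\ell=|\mathcal A|$. The Bellman operator is $L$, the optimal value function is $v^*$, and the value of a policy $\pi$ is $v_\pi$.

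Each state-action pair defines an affine function, which we call a *row*:
$$g_{s,a}(v)=v(s)-\gamma\sum_{s'}P(s,a,s')v(s')-r(s,a).$$
Rows are 2-Lipschitz in $\|\cdot\|_\infty$. The Bellman residual $e_v=v-Lv$ satisfies $e_v(s)=\min_a g_{s,a}(v)$. The *transitive-feasible* functions form the polyhedron $\mathcal K=\{v:e_v\ge0\}$. Every $v\in\mathcal K$ satisfies $v\ge v^*$.

The *representable* functions form a space $\mathcal M$ spanned by $d\ge3$ linearly independent features. As in the original analysis of ABP, we assume $\mathbf 1\in\mathcal M$. The optimal value of robust ABP is
$$\phi^*=\min_{v\in\mathcal K\cap\mathcal M}\|e_v\|_\infty ,$$
and $v^\circ$ denotes a minimizer.

Let $\operatorname{sp}(v)=\max_s e_v(s)-\min_s e_v(s)$. Adding $c\mathbf 1$ to $v$ adds $(1-\gamma)c$ to every row. Thus any $v\in\mathcal M$ can be shifted into $\mathcal K\cap\mathcal M$ with residual norm $\operatorname{sp}(v)$, and
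$$\phi^*=\min_{v\in\mathcal M}\operatorname{sp}(v)=2\rho,\qquad \rho=\min_{v\in\mathcal M}\|e_v\|_\infty .$$
We call $v\in\mathcal M$ *$\alpha$-optimal* if $\operatorname{sp}(v)\le\alpha\phi^*$. Throughout, $1<\alpha\le H$ and
$$\Lambda=\frac{\alpha}{\alpha-1},\qquad T=\Lambda^{d-1}\Big(\frac H\alpha\Big)^{(d-2)/2}.$$

All data are rational. The number $b$ bounds the binary length of $\gamma$, of $\alpha$, of each state's feature vector, and of each row written as a function of the $d$ coefficients.

**Definition 1.** An algorithm knows $\mathcal S$, $\mathcal A$, $\gamma$, $b$ and the features. It learns about $P$ and $r$ through two kinds of *queries*.

1. A *state query* names a state and receives all rows of that state.
2. A *residual query* names $v\in\mathcal M$ and receives a state maximizing $e_v$, a state minimizing $e_v$, and all rows of both. Ties are broken by a fixed order on $\mathcal S$.

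When the rows are listed explicitly, a query costs one pass over the list. A residual query evaluates $\operatorname{sp}(v)$, and it is also a separation oracle for $\mathcal K\cap\mathcal M$. Each linear program over $\mathcal K\cap\mathcal M$ used below can therefore be solved with $\operatorname{poly}(d,b)$ queries (Grötschel et al., 1988).

## 3. Value Function Approximation

We first recall how the residual controls the policy loss.

**Lemma 2** (cf. Williams and Baird, 1993). *If $\pi$ is greedy for $w$, then $\|v^*-v_\pi\|_\infty\le\gamma H\operatorname{sp}(w)$.*

*Proof.* Shift $w$ so that $\min_s e_w(s)=0$. Then $w\ge v^*$, so $Lw\ge v^*$. Also $w-v_\pi=(I-\gamma P_\pi)^{-1}e_w\le H\operatorname{sp}(w)\mathbf 1$. Hence
$$0\le v^*-v_\pi\le Lw-v_\pi=\gamma P_\pi(w-v_\pi)\le\gamma H\operatorname{sp}(w)\mathbf 1.\qquad\blacksquare$$

Both of our algorithms start by locating $v^\circ$ roughly, without solving the MDP. Call $\mathcal S_0\subseteq\mathcal S$ *norming* if $\|v\|_\infty\le2\max_{s\in\mathcal S_0}|v(s)|$ for all $v\in\mathcal M$.

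There is a norming set of size at most $5^d$ that depends only on the features. To obtain it, take a $\frac12$-net of that size in the unit sphere of $(\mathcal M,\|\cdot\|_\infty)$. For each net point, choose a state at which it attains its norm. For explicit inputs one can simply use $\mathcal S_0=\mathcal S$.

**Lemma 3.** *Solving $|\mathcal S_0|+1$ linear programs yields $v_0\in\mathcal K\cap\mathcal M$ such that, with $\beta=\|e_{v_0}\|_\infty$,*
$$\|v^\circ-v_0\|_\infty\le2H\phi^*,\qquad \phi^*\le\beta\le5H\phi^*.$$

*Proof.* For $s\in\mathcal S_0$, compute $J(s)=\min\{v(s):v\in\mathcal K\cap\mathcal M\}$, which is at least $v^*(s)$. Let $v_0$ minimize $\max_{s\in\mathcal S_0}(v(s)-J(s))$ over $\mathcal K\cap\mathcal M$.

Because $L$ is a $\gamma$-contraction, $\|v^\circ-v^*\|_\infty\le H\phi^*$. So $0\le v^\circ-J\le H\phi^*$ on $\mathcal S_0$, and the same holds for $v_0$. Thus $|v^\circ-v_0|\le H\phi^*$ on $\mathcal S_0$, which gives the first claim. Since rows are 2-Lipschitz, $\beta\le\phi^*+4H\phi^*\le5H\phi^*$. ∎

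If $\beta=0$, then $v_0$ is optimal. From now on we assume $\beta>0$, and hence $\phi^*>0$.

## 4. Solving the Bilinear Program

### 4.1 Any Number of Actions

Our main result is the following guarantee for Algorithm 1, which is described below.

**Theorem 4.** *There is an absolute constant $C$ such that Algorithm 1 makes at most $C^d\,T\operatorname{poly}(d,b)$ queries and, with probability at least $2/3$, returns $\tilde v\in\mathcal K\cap\mathcal M$ with*
$$\|\tilde v-L\tilde v\|_\infty\le\alpha\min_{v\in\mathcal K\cap\mathcal M}\|v-Lv\|_\infty=2\alpha\rho .$$
*In that event, every policy $\tilde\pi$ greedy for $\tilde v$ satisfies*
$$\|v^*-v_{\tilde\pi}\|_\infty\le\frac{2\alpha\gamma}{1-\gamma}\,\rho .$$
*On an explicit list of rows, the running time after the linear programs of Lemma 3 is $C^d\,T\operatorname{poly}(d,b)\,|\mathcal S||\mathcal A|$.*

For $\alpha\le1/\gamma$, the policy loss bound is at least as strong as the one Petrik and Zilberstein prove for the exact optimum. For $\alpha=1+\epsilon\le2$, the factor $C^dT$ is $2^{O(d)}H^{(d-2)/2}/\epsilon^{d-1}$. A uniform grid around $v_0$ would instead have about $(H/\epsilon)^{d-1}$ points.

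The saving comes from the fact that the same rows appear in the constraints and in the objective of ABP. The rows that determine the residual are nearly tight. A nearly tight row cannot change much along a direction in which one can move both ways without becoming infeasible.

To make this precise, for a convex body $Q$ and $v\in Q$ let
$$Q[v]=\{h: v+h\in Q\text{ and }v-h\in Q\}.$$
The set $v+Q[v]$ is known as the Macbeath region of $v$. We say that $v$ is *$R$-central* in $Q$ if $v-(x-v)/R\in Q$ for every $x\in Q$.

Fix a state $s_0$ and let $X=\{w\in\mathcal M:w(s_0)=v_0(s_0)\}$, an affine space of dimension $d-1$. For $\tau>0$, define
$$Q_\tau=\{w\in X:\ g_{s,a}(w)\ge-3\alpha\tau\ \text{ for all }s,a,\quad\|w-v_0\|_\infty\le5H\tau\}.$$
This polytope has $v_0$ in its interior relative to $X$. One residual query suffices for separation.

**Lemma 5.** *Suppose $\phi^*\le\tau\le2\phi^*$, and let $R=18H/\alpha$ and $\theta=1/(24\Lambda)$. Then $Q_\tau$ has an $R$-central point $v$ such that every point of $v+\theta Q_\tau[v]$ is $\alpha$-optimal.*

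*Proof.* Shift $v^\circ$ by a constant to obtain $v\in X$. By Lemma 3, the shift has size at most $2H\tau$, so it changes each row by at most $2\tau$. Therefore
$$\|v-v_0\|_\infty\le4H\tau,\qquad g_{s,a}(v)\ge-2\tau,\qquad e_v(s)\le3\tau,\qquad\operatorname{sp}(v)=\phi^*.$$
It follows that $Q_\tau$ contains every point of $X$ within distance $\alpha\tau/2$ of $v$. Every point of $Q_\tau$ is within distance $9H\tau$ of $v$. Hence $v$ is $R$-central.

Let $h\in Q_\tau[v]$ and $w=v+\theta h$. Each row $g$ is affine and satisfies $g(v\pm h)\ge-3\alpha\tau$. Thus $|g(v+h)-g(v)|\le g(v)+3\alpha\tau$, and
$$(1-\theta)g(v)-3\theta\alpha\tau\le g(w)\le(1+\theta)g(v)+3\theta\alpha\tau .$$
Both bounds increase with $g(v)$, so we may take the minimum over the actions of a state. This gives
$$|e_w(s)-e_v(s)|\le\theta\,(e_v(s)+3\alpha\tau)\le6\theta\alpha\tau\le12\theta\alpha\phi^*.$$
Consequently $\operatorname{sp}(w)\le(1+24\theta\alpha)\phi^*=\alpha\phi^*$. ∎

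It remains to hit this region without knowing $v$. The next lemma is a sampling form of the geometric results of Naszódi et al. (2020) and Arya et al. (2023). Appendix A.1 proves the version we need.

**Lemma 6.** *Let $Q\subset\mathbb R^n$, $n\ge2$, be a full-dimensional rational polytope given by a separation oracle. Let $R\ge1$ and $0<\theta\le1$. One can generate a random point $w$ such that, for every $R$-central $v\in Q$,*
$$\Pr\big[w\in v+\theta Q[v]\big]\ge(c_0\theta)^n(R+1)^{-(n-1)/2},$$
*where $c_0>0$ is an absolute constant. The time and the number of oracle calls are polynomial in $n$ and in the binary lengths of $R$, $\theta$ and the longest inequality of $Q$.*

> **Algorithm 1.**
> 1. Compute $v_0$ and $\beta$ by Lemma 3.
> 2. For each $\tau=2^{-i}\beta$ with $0\le i\le\lceil\log_25H\rceil$, draw $\lceil C_1^dT\rceil$ independent points by applying Lemma 6 to $Q_\tau$. Use $R$ and $\theta$ from Lemma 5. Here $C_1$ is a sufficiently large absolute constant.
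> 3. Evaluate $\operatorname{sp}$ at every point drawn. Return the best one, shifted so that its smallest residual is zero.

*Proof of Theorem 4.* By Lemma 3, one of the values $\tau$ lies in $[\phi^*,2\phi^*]$. For this value, apply Lemmas 5 and 6 with $n=d-1$ and $R+1\le19H/\alpha$. Each draw is $\alpha$-optimal with probability at least
$$\Big(\frac{c_0}{24\Lambda}\Big)^{d-1}\Big(\frac{\alpha}{19H}\Big)^{(d-2)/2}\ge\frac{2}{C_1^dT}.$$
All draws fail with probability at most $e^{-2}<1/3$. Lemma 2 then gives the bound on the policy loss.

There are $O(b)$ values of $\tau$, and each draw uses $\operatorname{poly}(d,b)$ queries. Step 1 uses $5^d\operatorname{poly}(d,b)$ queries, and $T\ge1$. On an explicit input, each query and each separation step takes one pass over the rows and features. ∎

### 4.2 Few Actions

When there are few actions, it is better to add states to the objective one at a time.

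> **Algorithm 2.** Compute $v_0$ and $\beta$, and let $U=\{v\in\mathcal K\cap\mathcal M:\|v-v_0\|_\infty\le2H\beta\}$. For $i=1,2,\dots$:
> 1. Let $v_i$ minimize $\max_{j<i}e_v(s_j)$ over $U$, and let $\tau_i$ be the minimum. For $i=1$, take $v_1=v_0$ and $\tau_1=0$.
> 2. Let $s_i$ maximize $e_{v_i}$, and set $\phi_i=e_{v_i}(s_i)$.
> 3. If $\phi_j\le\alpha\tau_i$ for some $j\le i$, return $v_j$.

**Theorem 7.** *Algorithm 2 always returns a function that satisfies the residual and policy loss bounds of Theorem 4. It stops within*
$$\bar m=\big(2\Lambda\log_2(2H)\big)^{c_d\,\ell\log_2(2\ell)}$$
*rounds, where $c_d$ depends only on $d$. It makes at most $(\bar m\ell)^{O(d)}\operatorname{poly}(d,b)$ queries.*

The algorithm also certifies its own output, because each $\tau_i$ is a lower bound on $\phi^*$.

To bound the number of rounds, suppose that the algorithm does not stop in rounds $1,\dots,m$, and put $\tau=\max\{\tau_m,\phi^*/\alpha\}$. The values $\tau_i$ are nondecreasing, and $\phi_i\ge\phi^*$. Hence
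$$\min_a g_{s_i,a}(v_i)\ge\alpha\tau\quad(i\le m),\qquad\min_a g_{s_i,a}(v_j)\le\tau\quad(i<j\le m).\tag{1}$$
Call a subset of $\{1,\dots,m\}$ an *$a$-chain* if $g_{s_i,a}(v_j)\le\tau$ for all $i<j$ in the subset.

**Lemma 8.** *Every $a$-chain has at most $\bar p=1+2d(3\Lambda)^d\ln(41H^2\Lambda)$ elements.*

*Proof.* Renumber the chain as $1,\dots,p$. Let $B$ be the unit ball of $(\mathcal M,\|\cdot\|_\infty)$. Put $\delta=\alpha-1$, $\eta=\delta\tau/4$, and
$$W_i=\operatorname{conv}\{v_i,\dots,v_p\}+\eta B .$$
Rows are nonnegative on $U$. So on $W_{i+1}$, the row $g_{s_i,a}$ takes values in $[-\delta\tau/2,\ \tau+\delta\tau/2]$.

Let $\lambda=1/(3\Lambda)$. The set $(1-\lambda)v_i+\lambda W_{i+1}$ lies in $W_i$. By (1), on this set the row is at least
$$\alpha\tau-\lambda\tau(\alpha+\delta/2)>\tau+\delta\tau/2 .$$
The set is therefore disjoint from $W_{i+1}$, and $\operatorname{vol}W_i\ge(1+\lambda^d)\operatorname{vol}W_{i+1}$.

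On the other hand, $\beta\le5H\alpha\tau$ gives
$$\operatorname{vol}W_1/\operatorname{vol}W_p\le(1+2H\beta/\eta)^d\le(41H^2\Lambda)^d.$$
Take logarithms and use $\ln(1+\lambda^d)\ge\lambda^d/2$. ∎

The next step follows the Ramsey argument of Alon et al. (2005). It uses the *cutting lemma* (Chazelle and Friedman, 1990; see also Matoušek, 2002). For any multiset of $N$ hyperplanes in $\mathbb R^d$ and any $t\ge1$, the space can be covered by at most $A_dt^d$ convex cells, each crossed by at most $N/t$ of the hyperplanes. Here $A_d\ge1$ depends only on $d$, and a hyperplane *crosses* a cell if it meets the cell without containing it.

**Lemma 9.** *With $\kappa=3A_d(2\ell)^d$, we have $m\le\bar p^{\,\ell\log_2\kappa}$.*

*Proof.* For a nonempty set $I$ of rounds, let $p_a(I)$ be the size of the largest $a$-chain in $I$, and let $\Pi(I)=\prod_ap_a(I)$. We prove by induction that $\Pi(I)\ge|I|^{1/\log_2\kappa}$. This holds when $|I|=1$.

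Otherwise, split $I$ into an earlier part $I_1$ and a later part $I_2$, each of size at least $|I|/3$. Apply the cutting lemma with $t=2\ell$ to the $\ell|I_1|$ hyperplanes $\{g_{s_i,a}=\tau\}$, where $i\in I_1$ and $a\in\mathcal A$. Some cell contains $v_j$ for all $j$ in a set $I_2'\subseteq I_2$ of size at least $|I|/\kappa$.

For at least half of the indices $i\in I_1$, none of their $\ell$ hyperplanes crosses this cell. By (1), each such $i$ has an action $a$ with $g_{s_i,a}\le\tau$ at one point of the cell, and hence on the whole cell. A single action $a$ works for all $i$ in a set $I_1'\subseteq I_1$ of size at least $|I_1|/(2\ell)\ge|I|/\kappa$.

An $a$-chain in $I_1'$ followed by an $a$-chain in $I_2'$ is again an $a$-chain. So $p_a(I)\ge p_a(I_1')+p_a(I_2')$. The other factors of $\Pi$ are monotone in the set, which gives
$$\Pi(I)\ge\Pi(I_1')+\Pi(I_2')\ge2(|I|/\kappa)^{1/\log_2\kappa}=|I|^{1/\log_2\kappa}.$$
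Finally, $\Pi(\{1,\dots,m\})\le\bar p^{\,\ell}$ by Lemma 8. ∎

*Proof of Theorem 7.* Lemma 3 gives $v^\circ\in U$, so $\tau_i\le\phi^*$. The output therefore has residual at most $\alpha\phi^*$, and Lemma 2 bounds its policy loss. Lemma 9 bounds the number of rounds.

Step 1 becomes a linear program once an action is fixed at each $s_j$. It is enough to try the action choices that are greedy for some $v\in\mathcal M$ under a fixed tie-breaking rule. The greedy choice is constant on each face of the arrangement defined by the at most $i\ell^2$ equations $g_{s_j,a}=g_{s_j,a'}$. There are $(2i\ell)^{O(d)}$ faces, and they can be enumerated without queries. Each linear program takes $\operatorname{poly}(d,b)$ queries. ∎

## 5. Lower Bounds

This section shows that neither exponent in $T$ can be reduced.

**Theorem 10.** *Let $d\ge3$, $\gamma\ge1/2$ and $1<\alpha\le H$. Any randomized algorithm that returns an $\alpha$-optimal function with probability at least $2/3$ makes at least*
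$$\frac{T}{3\,(500\sqrt d)^d}-\frac12$$
*queries in the worst case. This holds for deterministic MDPs with at most $2d+(21\sqrt\alpha)^d\log_2H$ actions, and with $b$ at most $\operatorname{poly}(d)$ times the total length of $\gamma$ and $\alpha$.*

Theorems 4, 7 and 10 together give a threshold in the number of actions.

**Corollary 11.** *Fix $d\ge3$, a rational $\alpha>1$ and $\eta\in(0,1)$. Consider instances with integer $H\to\infty$ and $b\le\log^2H$. The randomized query complexity of finding an $\alpha$-optimal function is*

- *$H^{(d-2)/2+o(1)}$ if $\ell\ge C'\log H$, for a suitable constant $C'=C'(d,\alpha)$;*
- *$H^{o(1)}$ if $\ell\le(\log H)^{1-\eta}$;*
- *$(\log H)^{O(1)}$ if $\ell$ is fixed.*

To prove Theorem 10, we construct many candidate solutions and, for each one, a state that rules out that candidate and no other.

**Candidates.** Let $k\ge1$ and $\sigma=3(\alpha-1)$. Let $Z$ and $F$ be positive integers, not both 1, with
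$$400\alpha k(Z-1)^2\le H,\qquad\sigma(F-1)\le\tfrac18 .\tag{2}$$
Define
$$G=\{0,1,\dots,Z-1\}^k,\qquad G'=\{0,\tfrac12,1,\dots,Z-1\}^k,\qquad\Omega=G\times\{0,\dots,F-1\}^{k+1}.$$
For $x=(y,h)\in\mathbb R^k\times\mathbb R$ and $c\in G'$, let
$$N_c(x)=8\alpha\big(h-2\langle c,y\rangle+|c|^2\big),\qquad\mu(x)=\min\Big\{\tfrac12,\ \min_{c\in G'}N_c(x)\Big\},$$
where $|\cdot|$ is the Euclidean norm. Each $z\in G$ defines affine coordinates $\xi^z_0=N_z$ and $\xi^z_i=y_i-z_i$ for $1\le i\le k$. The candidate $x_\omega$ of $\omega=(z,u)\in\Omega$ is the point with $\xi_i^z=\sigma u_i$ for $i=0,\dots,k$.

**Excluding a candidate.** For $z\in G$, choose $\Gamma(z)\subseteq G\setminus\{z\}$ such that every $z'\in G\setminus\{z\}$ has some $c\in\Gamma(z)$ with
$$24\alpha|c-z'|^2\le|c-z|^2.\tag{3}$$
Build this set by scanning $G\setminus\{z\}$ and adding each point that is not yet covered.

Chosen points whose distance from $z$ lies in $[2^j,2^{j+1})$ are more than $2^j/(5\sqrt\alpha)$ apart. By a volume bound, there are at most $(21\sqrt\alpha)^k$ of them. All distances from $z$ lie in $[1,\sqrt H/20]$, so $|\Gamma(z)|\le(21\sqrt\alpha)^k\log_2H$.

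For $\omega=(z,u)$, let $\mathcal R(\omega)$ consist of the following affine functions, where $0\le i\le k$:
$$\begin{aligned}
&\tfrac12+N_c/|c-z|^2&&\text{for }c\in\Gamma(z),\\
&N_z+1+\sigma+(\xi^z_i-\sigma u_i)&&\text{if }u_i>0,\\
&N_z+1+\sigma-(\xi^z_i-\sigma u_i)&&\text{if }u_i<F-1.
\end{aligned}$$

The following lemma is proved in Appendix A.2.

**Lemma 12.** *Assume $H\ge2$.*

1. *Every $x$ has a label $\omega(x)\in\Omega$ such that all functions in $\mathcal R(\omega(x))$ exceed $\mu(x)+\alpha$ at $x$.*
2. *Let $\omega'=(z',u')$ and $o=\sigma u'_0\in[0,\frac18]$. At $x_{\omega'}$, every $N_c$ and every function in every $\mathcal R(\omega)$ is at least $o$. If $\omega\ne\omega'$, some function in $\mathcal R(\omega)$ is at most $o+1$ there.*
3. *At every candidate, the linear part of each function in part 2 has absolute value at most $\frac38(H-1)$.*

**The MDP.** Sets of affine functions become states as follows. A *decision state* has feature vector $(1,0)$ and one action for each function $\psi(x)=\langle p,x\rangle+q$ in its set. This action has reward $-q$. It leads to an absorbing state with feature vector $(1,-p/\gamma)$ and reward $-\frac12$.

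For coefficients $(x_0,x)$, the row of this action and the row of the absorbing state are, respectively,
$$(1-\gamma)x_0+\psi(x)\qquad\text{and}\qquad(1-\gamma)x_0+\tfrac12-\frac{\langle p,x\rangle}{H-1}.$$
The common term $(1-\gamma)x_0$ does not affect $\operatorname{sp}$, so we omit it. By Lemma 12(3), the absorbing states have residuals in $[\frac18,\frac78]$ at every candidate.

Duplicating actions makes all action sets equal in size. Adding a constant to all rewards makes them nonnegative. Neither change affects $\operatorname{sp}$.

*Proof of Theorem 10.* Take $k=d-2$ and the largest $Z$ and $F$ that satisfy (2). Then $Z\ge\sqrt{H/\alpha}/(20\sqrt k)$ and $F\ge\Lambda/25$, so
$$|\Omega|=Z^kF^{k+1}\ge T/(500\sqrt d)^d.$$
If $Z=F=1$, the claimed bound is negative. We may therefore assume otherwise.

Let $M_*$ be the MDP with a decision state $\{\frac12,N_c\}$ for each $c\in G'$, and a decision state $s_\omega$ with set $\mathcal R(\omega)$ for each $\omega\in\Omega$. The linear parts of these functions span $\mathbb R^{k+1}$, so the $d$ features are independent. The bounds on $\ell$ and $b$ follow from the construction.

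Let $M_\omega$ be $M_*$ with every function of $s_\omega$ replaced by the constant $\frac12$. All these MDPs have the same states and features. Put the absorbing states first in the tie-breaking order.

In $M_\omega$, all residuals at $x_\omega$ lie in $[o,o+1]$ by Lemma 12(2) and (3). So $\phi^*\le1$. Now take any $x$ with $\omega(x)\ne\omega$. Some state has residual $\mu(x)$, and the state $s_{\omega(x)}$ has residual greater than $\mu(x)+\alpha$. Hence an $\alpha$-optimal output for $M_\omega$ must have label $\omega$.

In $M_\omega$, the residual of $s_\omega$ always equals that of the absorbing state with $p=0$, which precedes it in the order. Therefore a query receives the same answer in $M_\omega$ as in $M_*$, unless the answer in $M_*$ contains the rows of $s_\omega$.

Consider an algorithm that makes at most $q$ queries. Fix its random bits and simulate it on $M_*$ for at most $q$ queries. It sees the rows of at most $2q$ states. For every $\omega$ such that $s_\omega$ is not among them, the run on $M_\omega$ is identical. The common output of these runs is correct for at most one $\omega$.

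The algorithm thus succeeds on at most $2q+1$ of the MDPs $M_\omega$. Averaging over the random bits gives $2q+1\ge\frac23|\Omega|$. ∎

The same construction strengthens the NP-hardness theorem of Petrik and Zilberstein for explicit inputs.

**Proposition 13.** *For every fixed rational $\alpha>1$, finding an $\alpha$-optimal function in an explicitly given deterministic MDP is NP-hard, and is W[1]-hard with parameter $d$.*

*Proof.* We reduce from $q$-Clique on a graph with vertex set $\{0,\dots,n-1\}$, where $n\ge2$. Take $k=1$, $Z=n$, $F=1$ and $H=\lceil400\alpha\rceil n^2$, so that labels are vertices. Use $q$ copies of the construction on disjoint variables, which gives $d=2q+1$.

Include the decision states $\{\frac12,N_c\}$ of every copy. For copies $i<j$ and each pair $(z,z')$ that is not an edge, including $z=z'$, add a decision state with set $\mathcal R_i(z)\cup\mathcal R_j(z')$. The resulting MDP has polynomial size.

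If there is a clique, the corresponding candidates put all residuals in $[0,1]$, by Lemma 12(2) and (3) with $o=0$. If there is no clique, the labels of any point include a non-edge, and Lemma 12(1) gives $\operatorname{sp}>\alpha$. So an $\alpha$-optimal function has $\operatorname{sp}\le\alpha$ exactly when a clique exists. ∎

## 6. Discussion and Related Methods

ABP and its distributionally robust successor (Petrik, 2012) can be solved exactly as mixed integer programs. Enumerating all greedy policies, as in the proof of Theorem 7, also solves ABP exactly, using $(|\mathcal S||\mathcal A|)^{O(d)}$ linear programs. Our algorithms give up exactness and remove the number of states from this count. Theorem 10 shows that exact minimization has no comparable bound, since $T\to\infty$ as $\alpha\to1$.

Theorem 10 concerns queries. For running time on explicit inputs, we prove only the conditional statement in Proposition 13. For MDPs given implicitly, a single residual query may itself be expensive.

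The lower bounds of Weisz et al. (2021) and Kane et al. (2023) describe a different obstacle. They concern finding a good policy with a simulator when the optimal value function is exactly representable. With residual queries, Lemma 3 solves the exactly representable case. The difficulty studied here comes from competing with the best *imperfect* approximation.

Several of our tools are borrowed. Mixing a distribution on a convex body with one on its polar, and comparing volume products, is the method of Naszódi et al. (2020). Arya et al. (2023) obtain coverings by Macbeath regions with the exponent $(n-1)/2$ and apply them to lattice problems. We do not claim the geometric content of Lemma 6 as new. Our contribution in Theorem 4 is the reduction in Lemmas 3 and 5, which Theorem 10 shows to be optimal.

The pattern (1) is an approximate semi-ladder in the sense of Fabiański et al. (2019), who use semi-ladders to analyze algorithms that add one violated constraint per round. Multicolor Ramsey bounds based on cuttings appear in Fox et al. (2020). The polylogarithmic coresets of Edwards and Varadarajan (2005), for covering points by a few slabs, suggested that a small number of actions might help.

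## 7. Conclusion and Future Work

For every fixed $d\ge3$ and every $\gamma\ge1/2$, we determined how many queries are needed to attain the robust ABP guarantee within a factor $\alpha$, up to a polynomial in the precision. Polynomial dependence on the horizon requires nearly logarithmically many actions, and logarithmically many suffice.

The upper and lower bounds still differ by a factor $d^{O(d)}$, and we do not know the best exponent in Theorem 7. It is also open whether similar results hold for the expected-loss versions of ABP.

## References

- N. Alon, J. Pach, R. Pinchasi, R. Radoičić, M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory A* 111, 2005.
- S. Arya, G. da Fonseca, D. Mount. Economical convex coverings and applications. *SODA*, 2023.
- J. Bourgain, V. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Invent. Math.* 88, 1987.
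- B. Chazelle, J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica* 10, 1990.
- D. de Farias, B. Van Roy. The linear programming approach to approximate dynamic programming. *Oper. Res.* 51, 2003.
- M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38, 1991.
- M. Edwards, K. Varadarajan. No coreset, no cry: II. *FSTTCS*, 2005.
- G. Fabiański, M. Pilipczuk, S. Siebertz, S. Toruńczyk. Progressive algorithms for domination and independence. *STACS*, 2019.
- J. Fox, J. Pach, A. Suk. The Schur–Erdős problem for semi-algebraic colorings. *Israel J. Math.*, 2020.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- D. Kane, S. Liu, S. Lovett, G. Mahajan, Cs. Szepesvári, G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940, 2023.
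- D. Lee, H. Yang. Bellman residual minimization for control: geometry, stationarity, and convergence. arXiv:2601.18840, 2026.
- L. Lovász, S. Vempala. Hit-and-run from a corner. *SIAM J. Comput.* 35, 2006.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
- M. Naszódi, F. Nazarov, D. Ryabogin. Fine approximation of convex bodies by polytopes. *Amer. J. Math.* 142, 2020. arXiv:1705.01867.
- M. Petrik. Approximate dynamic programming by minimizing distributionally robust bounds. *ICML*, 2012.
- M. Petrik, S. Zilberstein. Global optimization for value function approximation. arXiv:1006.2743, 2010.
- M. Petrik, S. Zilberstein. Robust approximate bilinear programming for value function approximation. *JMLR* 12, 2011.
- B. Piot, M. Geist, O. Pietquin. Difference of convex functions programming for reinforcement learning. *NIPS*, 2014.
- R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
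- S. Stein. The symmetry function in a convex body. *Pacific J. Math.* 6, 1956.
- G. Weisz, P. Amortila, Cs. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.
- R. Williams, L. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.

## Appendix A. Proofs

### A.1 Sampling Macbeath Regions

In this subsection, $|K|$ is the volume of $K\subset\mathbb R^n$, $K^\circ$ is its polar, and $\nu$ is the volume of the Euclidean unit ball. The $c_i$ are positive absolute constants.

For an origin-symmetric convex body $K$, the Bourgain–Milman (1987) and Blaschke–Santaló inequalities state that
$$c_1^n\nu^2\le|K|\,|K^\circ|\le\nu^2.\tag{4}$$
For any convex body, the Rogers–Shephard inequality gives $|K-K|\le4^n|K|$. See Schneider (2014) for these results.

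We also use an averaging argument of Stein (1956). The substitution $(x,h)\mapsto(x+h,x-h)$ shows that $\int_K|K[x]|\,dx=2^{-n}|K|^2$. So some $\bar x\in K$ has $|K[\bar x]|\ge2^{-n}|K|$. Define $\operatorname{core}K=\bar x+\frac12K[\bar x]$. Every $x$ in the core has $K[x]\supseteq\frac12K[\bar x]$, so
$$|\operatorname{core}K|\ge4^{-n}|K|,\qquad|K[x]|\ge4^{-n}|K|\quad\text{for }x\in\operatorname{core}K.\tag{5}$$

*Proof of Lemma 6.* We first describe the procedure with exact uniform samples.

Draw $z$ uniformly from $Q$. Let $E=Q[z]$ and $f(x)=\min\{\lambda\ge0:x-z\in\lambda(Q-z)\}$. Choose an integer $j\ge0$ with probability $2^{-j-1}$, and set $t=4^j/(R+1)$. If $t>1$, return $z$. Otherwise, choose one of the following with equal probability.

- *Shell draw.* Draw $y$ uniformly from $Q$ and $\lambda$ uniformly from $[\max\{0,1-8t\},1]$. Return $z+\lambda(y-z)/f(y)$.
- *Cap draw.* Draw $c$ uniformly from $E^\circ/t$. Return a uniform point of the cap $Q^c=\{x\in Q:\langle c,x\rangle\ge\max_Q\langle c,\cdot\rangle-2\}$.

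Fix an $R$-central point $v$, and write $V=Q[v]$. Condition on a point $z\in\operatorname{core}Q$. Since $v+(v-z)/R\in Q$, we have $1-f(v)\ge1/(R+1)$. Condition also on the value of $j$ for which
$$t\le1-f(v)<4t.$$
Let $p_1$ and $p_2$ be the probabilities that the shell draw and the cap draw land in $v+\theta V$.

*The shell draw.* If $x\in v+V$, then $2v-x\in Q$. Convexity of $f$ gives $f(x)\ge2f(v)-1>1-8t$. For a uniform point of $Q$, the value of $f$ has density $n\lambda^{n-1}\le n$ and is independent of the direction from $z$. The shell draw therefore has density at least $1/(8nt|Q|)$ on $v+V$, and
$$p_1\ge\frac{\theta^n|V|}{8nt\,|Q|}.\tag{6}$$

*The cap draw.* For $h\in E$, we have $f(v+th)\le f(v)+t\le1$. So $tE\subseteq Q-v$, and the body $D=(Q-v)^\circ$ lies in $E^\circ/t$. By (4) and (5), $|E^\circ|\le4^n\nu^2/|Q|$. Hence
$$\Pr[c\in\operatorname{core}D]\ge\frac{t^n|D|\,|Q|}{16^n\nu^2}.$$

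Suppose $c\in\operatorname{core}D$. Then $\langle c,x-v\rangle\le1$ on $Q$, and $|\langle c,h\rangle|\le1$ on $V$. Therefore $v+V\subseteq Q^c$.

Every $x\in Q^c$ satisfies $\langle c,x-v\rangle\ge-2$. For $y\in D[c]$, we also have $\langle c\pm y,x-v\rangle\le1$, and so $|\langle y,x-v\rangle|\le3$. Thus $Q^c-v\subseteq3D[c]^\circ$, and (4) and (5) give $|Q^c|\le12^n\nu^2/|D|$.

Finally, $V^\circ=\operatorname{conv}(D\cup-D)\subseteq D-D$. The Rogers–Shephard inequality and (4) give $|D|\ge(c_1/4)^n\nu^2/|V|$. Combining these estimates,
$$p_2\ge\frac{t^n|D|\,|Q|}{16^n\nu^2}\cdot\frac{\theta^n|V|\,|D|}{12^n\nu^2}\ge(c_2\theta t)^n\frac{|Q|}{|V|}.\tag{7}$$

*Combining the draws.* The unknown ratio $|V|/|Q|$ cancels in the product of (6) and (7). Therefore
$$\tfrac12(p_1+p_2)\ge\sqrt{p_1p_2}\ge(c_3\theta)^nt^{(n-1)/2}.$$
The chosen value of $j$ has probability $2^{-j-1}$. Since $n\ge2$,
$$2^{-j}t^{(n-1)/2}=2^{j(n-2)}(R+1)^{-(n-1)/2}\ge(R+1)^{-(n-1)/2}.$$
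The event $z\in\operatorname{core}Q$ has probability at least $4^{-n}$. This proves the stated bound for exact samples.

*Finite precision.* Let $z$ and $c$ be rational points of polynomial length, with $z$ in the interior of $Q$. Then $Q$, $E^\circ/t$ and $Q^c$ are full-dimensional polytopes with inequalities of polynomial length. Their separation oracles, inner and outer balls, and the function $f$ can be computed with polynomially many calls to the oracle for $Q$ (Grötschel et al., 1988). Such a body can be sampled to within total variation distance $2^{-B}$ of uniform, and to $B$ binary digits, in time polynomial in the input parameters and $B$ (Dyer et al., 1991; Lovász and Vempala, 2006).

The analysis only requires $z$, $c$ and the output to land in $\operatorname{core}Q$, $\operatorname{core}D$ and $v+\theta V$, respectively. Each of these sets is centrally symmetric and contains a ball of radius $2^{-\mathrm{poly}}$ about its center. For the cores, this follows from (5) and the inner and outer radii of $Q$ and $D$. For the last set, it follows from $V\supseteq tE$.

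Shrink each of the three sets by a factor of two about its center. This costs a factor of $2^{-n}$ each in the estimates above. A point of a shrunken set stays in the original set under perturbations of size $2^{-\mathrm{poly}}$. The radial map in the shell draw is $2^{\mathrm{poly}}$-Lipschitz outside a neighborhood of $z$ of negligible volume. If the rounded $z$ is not interior to $Q$, we simply return it.

A polynomial value of $B$ therefore makes all rounding harmless and keeps the total variation error below half of the success probability. Only the constant $c_0$ changes. ∎

### A.2 Properties of the Hard Instances

*Proof of Lemma 12.* Expanding the definition of $N_c$ gives
$$N_c-N_z=8\alpha\big(|c-z|^2-2\langle c-z,y-z\rangle\big)\qquad(c,z\in G'),\tag{8}$$
$$\tfrac12(N_c+N_z)=N_{(c+z)/2}+2\alpha|c-z|^2\qquad(c,z\in G).\tag{9}$$

*Part 1.* Let $z$ minimize $N_z(x)$ over $G$. Let $u_i$ be an element of $\{0,\dots,F-1\}$ nearest to $\xi_i^z(x)/\sigma$. Set $\omega(x)=(z,u)$ and write $\mu=\mu(x)$.

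If $u_i>0$, then $\xi^z_i-\sigma u_i\ge-\sigma/2$. If $u_i<F-1$, then $\xi^z_i-\sigma u_i\le\sigma/2$. So the functions of the second and third kinds are at least $\mu+1+\sigma/2>\mu+\alpha$.

For $c\in\Gamma(z)$, the inequality $N_c\ge N_z$ and (9) give $N_c\ge\mu+2\alpha|c-z|^2$. Hence
$$\tfrac12+\frac{N_c}{|c-z|^2}\ge\tfrac12+\frac{\mu}{|c-z|^2}+2\alpha\ge\mu+2\alpha .$$
The last step uses $|c-z|\ge1$ when $\mu\le0$, and $\mu\le\frac12$ otherwise.

*Part 2.* At $x_{\omega'}$, we have $N_{z'}=o$ and $0\le y_i-z'_i\le\frac18$. Every nonzero coordinate of $c-z'$ has absolute value at least $\frac12$. So (8) gives
$$o+4\alpha|c-z'|^2\le N_c\le o+12\alpha|c-z'|^2\qquad(c\in G').\tag{10}$$

Let $\omega=(z,u)$. The functions of the first kind are at least $\frac12$. The remaining functions with $i=0$ are at least $\frac78$. Those with $i\ge1$ are at least
$$o+4\alpha|z-z'|^2+1-|z_i-z_i'|-\tfrac18\ge o,$$
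because $z-z'$ is an integer vector. This proves the lower bounds.

Now let $\omega\ne\omega'$. If $z\ne z'$, choose $c\in\Gamma(z)$ satisfying (3). By (10), its function is at most $\frac12+o+\frac12$. If $z=z'$, then $u_i\ne u_i'$ for some $i$. Take the function of the second kind if $u_i'<u_i$, and of the third kind if $u_i'>u_i$. It belongs to $\mathcal R(\omega)$, and its value is $o+1+\sigma-\sigma|u_i-u_i'|\le o+1$.

*Part 3.* Let $Y=\frac18+12\alpha k(Z-1)^2$. At a candidate, both $N_c$ and its constant term $8\alpha|c|^2$ lie in $[0,Y]$, by (10). So the linear part of $N_c$ has absolute value at most $Y$. Also $|y_i|\le Y$. By (2) and $H\ge2$, every function considered therefore has a linear part of absolute value at most
$$2Y\le\tfrac14+\tfrac{3}{50}H\le\tfrac38(H-1).\qquad\blacksquare$$
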